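# On the error-correcting property of inferrable sequences of positive information rate

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is about the phenomena whose shortest descriptions can be found effectively from data. The problem is due to Daley [5], and our questions are best introduced by a scenario like his.

A scientist records the outcomes of an unending series of experiments. She has a method which always turns the record so far into a description within a fixed number of bits of the shortest one. Two colleagues hear of her success. The first has only a poor copy of her notebook, in which a small fraction of the entries are wrong, missing or spurious. The second repeats the experiments accurately, but in another order. One might expect only the first to be in difficulty. We shall prove that the reverse is true whenever the phenomenon yields information at a steady positive rate. If the fraction is small enough, the first colleague can reconstruct every entry. And there is one simple order in which the second cannot succeed by any method.

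Let $x$ be an infinite binary sequence and let $x^n=x(1)\cdots x(n)$. A *program for* a string $w$ is a program which outputs $w(m)$ on each input $1\le m\le |w|$. The least length of such a program is Loveland's uniform complexity [8], which we denote by $K(w)$. Following [5], $\mathcal O^*$ is the class of those $x$ for which some partial recursive function maps every $x^n$ to a program for $x^n$ of length $K(x^n)+O(1)$. The subclass $\mathcal O$ is obtained by requiring the function to be total and to return a program for its input in all cases. We define $\mathcal O^*_C$ and $\mathcal O^*_H$ like $\mathcal O^*$, using the descriptions of plain complexity $C$ and of prefix complexity $H$. These descriptions must also specify the length of the string. If $K(x^n)/n$ converges, we call its limit the *rate* of $x$.

Daley characterized $\mathcal O$ and asked for a characterization of $\mathcal O^*$. He assumed error-free data throughout. He also asked whether inferrability can depend on the order of the experiments. He showed that certain busy beaver sequences, whose complexity grows more slowly than every unbounded non-decreasing recursive function, are inferrable in every recursive order. Our main results are the following.

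**(A)** Let $x\in\mathcal O^*$ and $\liminf K(x^n)/n>0$. Then there are an $\eta>0$ and a single machine which computes $x$ from every sequence $y$ such that each $y^n$ is within edit distance $\eta n$ of $x^n$. The same holds for every $x\in\mathcal O^*_C\cup\mathcal O^*_H$ (Theorem 2.2).

**(B)** One fixed recursive permutation $\pi$ sends every sequence having a positive rate to a sequence outside $\mathcal O^*$. This is sharp: for every $f(n)=o(n)$ there is a sequence of rate $0$, with $K(x^n)\ge f(n)$ for large $n$, all of whose recursive permutations lie in $\mathcal O^*$ (Theorem 3.1). The class $\mathcal O$ is not closed under $\pi$ either (Theorem 3.2).

**(C)** For plain and prefix complexity, no sequence at all is inferrable both in the natural order and in the order $\pi$. The unavoidable loss on the first $n$ digits is of order $\log n$ (Theorem 4.1).

We also show that no member of $\mathcal O^*$ has $\limsup K(x^n)/n=1$. Moreover, the members with $\limsup K(x^n)/n>0$ form a null set for every stationary source, computable or not (Theorem 2.3).

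The closest earlier work on error correction is that of Milovanov [10]. He showed that a special kind of string, called antistochastic, can be restored after erasures with logarithmic advice. Shen [11] studies list decodability as a property of an individual string. In (A) the ability to correct errors is forced by inferrability, and the recovery is exact. For example, it holds for every sequence with $H(x^n)=n/2+O(1)$, however that sequence was obtained (see [3] for such sequences). Martin-Löf's oscillation theorem [9] says that the particular estimate $C(x^n)\approx n$ fails on every sequence. Result (C) says that, with two orders, every effective estimate fails on every sequence.

Our main tool, Lemma 2.2, descends from the random hitting sets used by Epstein [6], following his work with Levin, to show that large samples contain atypical members unless they carry information about the halting problem. See also Bienvenu and Porter [1]. We must build the hitting set on-line against a partial function, and we do so with a potential in the manner of Erdős and Selfridge [7]. The use of two opposite orders was suggested by hat guessing on complete bipartite graphs [2].

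Section 2 treats errors, Section 3 treats the order of experimentation, and Section 4 treats other kinds of description and lists what remains open. We first fix notation and record some basic facts.

Logarithms are to base 2. We write $u\sqsubseteq w$ if $u$ is a prefix of $w$, $w^m$ for the prefix of length $m$, and $\#S$ for the size of a set $S$. Programs are binary strings in a universal programming system, so that any other system can be translated into it effectively with bounded increase in length. The function $K$ is non-decreasing along prefixes, and

$$K(w)\le C(w)+O(1),\qquad C(w)\le K(w)+O(\log(|w|+2)). \tag{1.1}$$

Fewer than $2^{k+1}$ strings have $C(w)\le k$, and likewise for $H$. We have $\sum_w2^{-H(w)}\le1$. We use the coding theorem in the following form: if $\nu\ge0$ is lower semicomputable and $\sum_w\nu(w)<\infty$, then $H(w)\le-\log\nu(w)+O(1)$. These facts may be found in [12].

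Let $\Gamma$ be one of $K,C,H$. An *estimator* for $\Gamma$ is a partial recursive integer-valued function $F$ such that $\Gamma(w)\le F(w)$ whenever $F(w)$ is defined. It is *$c$-tight on* a string or sequence if, for every finite prefix $u$, $F(u)$ is defined and $F(u)\le\Gamma(u)+c$.

A sequence lies in $\mathcal O^*$, $\mathcal O^*_C$ or $\mathcal O^*_H$ if and only if some estimator for the corresponding complexity is $c$-tight on it for some $c$. In one direction we take the length of the proposed description, after verifying that the description is correct. In the other we search for a description of length at most $F(w)$. It is also enough to have a partial recursive $G$ with $|G(x^n)-\Gamma(x^n)|\le c$ for all $n$. Indeed, we may restrict $G+c$ to the strings for which a description of at most that length is found.

We shall twice use Berry's argument. If $\Gamma$ is unbounded on a recursively enumerable set, then no estimator is defined and at most $\Gamma+c$ throughout that set. Otherwise we could compute from $s$ a string of complexity greater than $s$.

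The following folklore construction shows that inferrable sequences of positive rate exist. We include a proof because we need to prescribe some of the digits.

**Theorem 1.1.** *For every rational $\alpha\in(0,1)$ there is an $\ell$ with the following property. For every sequence $u$ there is a sequence $z$ such that $z(i\ell)=u(i)$ for all $i$, and both $C(z^n)$ and $K(z^n)$ equal $\alpha n+O(1)$. In particular $z\in\mathcal O^*\cap\mathcal O^*_C$.*

**Proof.** Let $w$ be a string and $e$ a digit. We have $C(w0^{\ell-1}e)\le C(w)+O(\log\ell)$. Now let $k$ be the maximum of $C(wse)$ over the strings $s$ of length $\ell-1$. Fewer than $2^{k-\ell+2}$ strings $w'$ have $C(w'se)\le k$ for all such $s$, and they can be enumerated. Hence $\ell$, $e$ and an index of exactly $k-\ell+2$ digits describe $w$, so that $k\ge C(w)+\ell-O(\log\ell)$.

For large $\ell$ we can therefore append a block of length $\ell$, ending in a prescribed digit, so as to move $C(w)-\alpha|w|$ in whichever direction we wish. Appending at most $\ell$ digits changes this quantity by $O(\ell)$. We move it down when it is positive and up otherwise. This gives $C(z^n)=\alpha n+O(1)$.

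Let $p$ be a shortest program for $z^n$ and suppose that $s=\lfloor\alpha n\rfloor-|p|\ge1$. Then $p$ and $s$ determine $n$ up to boundedly many possibilities. So $C(z^n)\le|p|+2\log s+O(1)$, which bounds $s$. With (1.1) this gives the assertion for $K$. □

## 2. Inferrable sequences and the correction of errors

We first single out the places at which an estimator commits itself. If $F$ is an estimator for $K$, we replace it by $w\mapsto\max_{u\sqsubseteq w}F(u)$, defined when all these values are defined. This preserves $c$-tightness, because $K$ is non-decreasing. Thus we shall assume that estimators for $K$ are non-decreasing and have domains closed under prefixes.

For $\Gamma=K$, a *checkpoint* is a string $w$ in the domain of $F$ which is empty or satisfies $F(w)>F(w^{|w|-1})$. For $\Gamma=C$ or $H$, every string in the domain of $F$ is a checkpoint. In each case the checkpoints form a recursively enumerable set. The *checkpoints of $w$* are those which are prefixes of $w$.

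**Lemma 2.1.** *Let $F$ be an estimator for $K$.*

(a) *There is a constant $a$ such that $C(w)\le F(w)+a$ for every checkpoint $w$.*

(b) *For every $c$ and every $\alpha>0$ there is a $\beta\in(0,1]$ with the following property. If $F$ is $c$-tight on $w$, $m<|w|$ and $F(w)-F(w^m)\ge\alpha|w|$, then $w$ has at least $\beta|w|$ checkpoints of length greater than $m$.*

**Proof.** (a) Let $k=F(w)$ and let $p$ be a program for $w$ with $|p|\le k$. The string $0^{k-|p|}1p$ has length $k+1$ and determines both $k$ and $p$. Run $p$ on the inputs $1,2,\ldots$ and evaluate $F$ on the successive prefixes obtained, beginning with the empty one. The first prefix with value at least $k$ is $w$.

(b) Let $u\sqsubset v$ be consecutive checkpoints of $w$, and let $g=|v|-|u|$. The string $v^{|v|-1}$ has the same $F$-value as $u$, so it has a program of length at most $F(u)$. From this program, padded as in (a), we find $u$. Given also $g$ and the last digit of $v$, we find $v$. Therefore

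$$F(v)\le K(v)+c\le F(u)+2\log g+c',$$

where $c'$ depends only on $F$ and $c$.

Let $n=|w|$ and let $J$ be the number of checkpoints of $w$ longer than $m$. The hypothesis gives $J\ge1$. Sum the last inequality over these checkpoints $v$. The gaps $g$ add up to at most $n$, so concavity gives

$$\alpha\le\frac Jn\Bigl(c'+2\log\frac nJ\Bigr).$$

The right side tends to $0$ with $J/n$. Hence $J/n$ is bounded below. □

The next lemma is the basis of the paper, and its idea is simple. Suppose that we reject each checkpoint, as it appears, with a small probability. The rejected checkpoints are few, so they have descriptions much shorter than $F$ claims. Thus a checkpoint at which $F$ is accurate is never rejected. On the other hand, a set containing many checkpoints is very unlikely to escape all rejections. For this argument to be valid the rejections must be made effectively.

**Lemma 2.2.** *Let $F$ be an estimator for $\Gamma\in\{K,C,H\}$. Let $z\mapsto D_z$ be a total recursive map from strings to explicitly listed finite sets of strings. There are a constant $b_0$ and an algorithm which, given $c$, labels every checkpoint as accepted or rejected so that the following hold.*

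(a) *Every checkpoint $w$ with $F(w)\le\Gamma(w)+c$ is accepted.*

(b) *If $D_z$ contains no rejected checkpoint, then it contains at most $b_0(c+1)^22^c(|z|+1)$ checkpoints.*

**Proof.** There is an integer $a\ge0$ such that, for each $k$, fewer than $2^{k+a+1}$ checkpoints have $F(w)\le k$. For $K$ this follows from Lemma 2.1(a), and for $C$ and $H$ it is immediate.

We describe a procedure with an integer parameter $j\ge1$, to be chosen at the end. Put $p=2^{-j}$. The checkpoints with $F(w)<j$ are all accepted; there are fewer than $2^{j+a}$ of them. Enumerate the others without repetition as $w_1,w_2,\ldots$, and label each one before the next is considered.

After $s$ decisions, let $m_z$ be the number of $w_1,\ldots,w_s$ which lie in $D_z$. Put $X_z=0$ if one of these members of $D_z$ was rejected, and $X_z=(1-p)^{-m_z}$ otherwise. Let $n_k$ be the number of $w_1,\ldots,w_s$ with $F$-value $k$, and let $r_k$ be the number of those which were rejected. Put $Y_k=2^{r_k}(1+p)^{-n_k}$, and define

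$$\Phi_s=\sum_z2^{-2|z|-1}X_z+\sum_{k\ge j}2^{j-k-1}Y_k .$$

Then $\Phi_0=2$. All $X_z$ and $Y_k$ are at most $2^s$, so $\Phi_s$ can be computed to any accuracy from the first $s$ decisions.

Consider the decision on $w_s$. If $w_s\in D_z$, then acceptance multiplies $X_z$ by $1/(1-p)$ and rejection multiplies it by $0$. If $F(w_s)=k$, then acceptance multiplies $Y_k$ by $1/(1+p)$ and rejection multiplies it by $2/(1+p)$. Nothing else changes. Hence the two possible values of $\Phi_s$ satisfy

$$(1-p)\,\Phi_s^{\rm acc}+p\,\Phi_s^{\rm rej}=\Phi_{s-1}.$$

By approximating both, we effectively choose a label for which $\Phi_s\le\Phi_{s-1}+2^{-s}$. Thus $\Phi_s<3$ at all stages.

If $D_z$ contains no rejected checkpoint, then at every stage $e^{pm_z}\le X_z\le6\cdot4^{|z|}$. Therefore $D_z$ contains at most

$$2^{j+1}(|z|+1)+2^{j+a} \tag{2.1}$$

checkpoints. Similarly $Y_k\le6\cdot2^{k-j}$, and taking logarithms gives

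$$r_k\le k-j+3+2p\,n_k. \tag{2.2}$$

We claim that every rejected checkpoint satisfies

$$\Gamma(w)\le F(w)-j+2\log j+O(1), \tag{2.3}$$

with a constant independent of $j$.

*Case 1: $\Gamma=K$ or $C$.* By (2.2), $r_k\le2^{k-j+a+3}$ at all stages. A rejected $w$ with $F(w)=k$ is determined by a self-delimiting code for $j$, followed by its index among the rejected checkpoints of value $k$. We write this index with exactly $k-j+a+3$ digits, so that $k$ can be recovered. This proves (2.3) for $C$, and hence for $K$.

*Case 2: $\Gamma=H$.* Here $\sum_kn_k2^{-k}\le1$, so (2.2) gives

$$\sum_{k\ge j}r_k2^{j-k}\le\sum_{i\ge0}(i+3)2^{-i}+2=10 .$$

Let $\nu(w)$ be the sum of $j^{-2}2^{j-F(w)}$ over all $j$ for which the procedure rejects $w$. Then $\nu$ is lower semicomputable and has finite sum. The coding theorem gives (2.3).

Finally take $j=c+\lceil2\log(c+1)\rceil+j_0$. If the constant $j_0$ is large enough, then for every $c$, (2.3) gives $\Gamma(w)<F(w)-c$. This is (a). Assertion (b) follows from (2.1). □

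An *error model* is a total recursive map $S$ which assigns to each string $v$ an explicitly listed, non-empty finite set $S(v)$ of strings. We think of $v$ as a damaged record and of $S(v)$ as the data from which it might have come. When we define $S$ only on records of a certain form, we understand $S(v)=\{v\}$ for the others.

**Theorem 2.1.** *Let $F$ be an estimator for $\Gamma\in\{K,C,H\}$ and let $S$ be an error model. There are an integer $b\ge1$ and uniformly recursively enumerable sets $A_c$ such that, with $B=b(c+1)^22^c$, the following hold.*

(a) *$A_c$ contains every string on which $F$ is $c$-tight.*

(b) *If $J\ge B\log(2\#S(v))$, then the set*

$$L_c(v,m,J)=\{w^m\mid w\in A_c\cap S(v)\text{ and }w\text{ has at least }J\text{ checkpoints longer than }m\}$$

*has at most $B(|v|+1)/J$ members.*

*The sets $L_c(v,m,J)$ are recursively enumerable uniformly in $c,v,m,J$.*

**Proof.** Given $v$, number the members of $S(v)$ by strings of length $\ell=\lfloor\log\#S(v)\rfloor+1$. If

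$$z=1^{|v|}0\,v\,i_1\cdots i_r,$$

where $i_1,\ldots,i_r$ are such numbers, let $D_z$ consist of all prefixes of the corresponding members of $S(v)$. For other $z$ let $D_z$ be empty. Apply Lemma 2.2 and take an integer $b\ge\max(1,4b_0)$.

Let $A_c$ be the set of strings $w$ such that $F$ is defined on all prefixes of $w$ and all checkpoints of $w$ are accepted. The assertions about enumerability are clear, and (a) follows from Lemma 2.2(a).

For (b), suppose that $w_1,\ldots,w_r$ contribute $r$ distinct members to $L_c(v,m,J)$. Their prefixes of length $m$ are distinct, so together they have at least $rJ$ distinct checkpoints. None of their checkpoints is rejected. Apply Lemma 2.2(b) to the string $z$ which names $v,w_1,\ldots,w_r$. Since $B\ell\le J$, we obtain

$$rJ\le\frac B4\bigl(2(|v|+1)+r\ell\bigr)\le\frac B2(|v|+1)+\frac{rJ}4 .$$

The bound on $r$ follows. □

Thus later data protect earlier data. If $c$ is fixed and $J$ is proportional to the length of the record, the list has bounded size. We now turn such lists into exact recovery.

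Let $d(u,w)$ be the least number of substitutions, insertions and deletions which transform $u$ into $w$. The *edit model* is given by

$$S(1^t0u)=\{w\mid |w|=|u|\text{ and }d(u,w)\le t\}.$$

If $t\le n=|u|$, each member arises from $u$ by $t$ deletions followed by $t$ insertions. Writing $h$ for the binary entropy function, we therefore have

$$\#S(1^t0u)\le2^t\binom nt^2\le2^{(\eta+2h(\eta))n}\qquad(t\le\eta n,\ \eta\le\tfrac12). \tag{2.4}$$

**Theorem 2.2.** *Suppose that $x\in\mathcal O^*$ and $\liminf K(x^n)/n>0$, or that $x\in\mathcal O^*_C\cup\mathcal O^*_H$. Then there are an $\eta>0$ and an oracle machine which computes $x$ from every sequence $y$ such that*

$$d(x^n,y^n)\le\eta n\quad\text{for all }n. \tag{2.5}$$

*Moreover, $x$ is recursive in every $y$ with $\limsup d(x^n,y^n)/n<\eta/2$.*

**Proof.** Let $F$ be $c$-tight on $x$. There is an integer $\lambda$ such that, for every $m\ge1$, the string $x^{\lambda m}$ has at least $m$ checkpoints longer than $m$. For $C$ and $H$ take $\lambda=2$. For $K$, Lemma 2.1(b) gives $\beta$ and $n_0$ such that $x^n$ has at least $\beta n$ non-empty checkpoints for all $n\ge n_0$. Any $\lambda\ge\max(n_0,2/\beta)$ will then do.

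Apply Theorem 2.1 to the edit model. Choose a rational $\eta_0\in(0,\frac12]$ with $B\lambda(\eta_0+2h(\eta_0))\le\frac12$. For a sequence $y$ and a rational $\eta\in(0,\eta_0]$, let $T(y,\eta)$ be the tree of all strings $u$ such that

$$u^m\in L_c\bigl(1^{\lfloor\eta\lambda m\rfloor}0\,y^{\lambda m},\,m,\,m\bigr)\qquad\text{for }1\le m\le|u|.$$

This tree can be enumerated uniformly from $y$. By (2.4), the hypothesis of Theorem 2.1(b) holds when $m\ge2B$. So each level $m\ge2B$ of the tree has at most $4B\lambda$ nodes. Also, $x$ is a path of $T(x,\eta)$.

Let $W(\eta)$ be the upper limit, as $m\to\infty$, of the number of nodes on level $m$ of $T(x,\eta)$. It is a positive integer and is non-decreasing in $\eta$. Hence we can fix a rational $\eta\le\eta_0/3$ with $W(\eta)=W(3\eta)$. Call this common value $W$, and put $T=T(x,3\eta)$. If $y$ satisfies (2.5), the triangle inequality gives

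$$T(x,\eta)\subseteq T(y,2\eta)\subseteq T. \tag{2.6}$$

We finish with the argument of Meyer and Chaitin for trees of bounded width (see [4, 8]). The inclusions (2.6) allow its finitely many parameters to be chosen independently of $y$. The tree $T$ has at most $W$ infinite paths. Choose $m_0$ so that every level $m\ge m_0$ of $T$ has at most $W$ nodes, and so that $x$ is the only infinite path of $T$ through $x^{m_0}$.

On input $n$, the machine enumerates $T(y,2\eta)$. It waits for a level $m\ge\max(n,m_0)$ on which $W$ nodes have appeared and on which all of these that extend $x^{m_0}$ have the same $n$th digit. It outputs that digit.

By (2.6), such $W$ nodes make up the whole of level $m$ of $T$. They include $x^m$, so the output is $x(n)$. By König's lemma, on all sufficiently high levels every node of $T$ extending $x^{m_0}$ extends $x^n$. Infinitely many levels of $T(x,\eta)$, and hence of $T(y,2\eta)$, have $W$ nodes. So the machine halts.

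For the last assertion, suppose that $d(x^n,y^n)\le\eta n/2$ for all $n\ge n_1$. Replacing the prefix $y^{n_1}$ by $x^{n_1}$ yields a sequence which satisfies (2.5). □

The same lists show that inferrable sequences are quite unlike the output of a statistical source.

**Theorem 2.3.** (a) *If $x\in\mathcal O^*\cup\mathcal O^*_C\cup\mathcal O^*_H$, then $\limsup K(x^n)/n<1$.*

(b) *The classes $\{x\in\mathcal O^*\mid\limsup K(x^n)/n>0\}$, $\mathcal O^*_C$ and $\mathcal O^*_H$ are null for every shift-invariant probability measure.*

**Proof.** (a) Let $F$ be $c$-tight on $x$. There is a $\beta\in(0,1]$ such that $x^n$ has at least $\beta n$ non-empty checkpoints whenever $n$ is large and $K(x^n)\ge n/2$. For $K$ this is Lemma 2.1(b), and otherwise we may take $\beta=1$.

Use the error model $S(1^t0u)=\{su\mid |s|=t\}$. For such $n$ put $t=\lfloor\beta n/(4B)\rfloor$ and $J=\lceil\beta n/2\rceil$. If $n$ is large, then $J\ge B(t+1)$ and $x^n$ has at least $J$ checkpoints longer than $t$. By Theorem 2.1, $x^t$ belongs to a list of bounded size which can be enumerated from $t$, $J$ and the last $n-t$ digits of $x^n$. Hence $K(x^n)\le n-t+O(\log n)$.

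(b) Fix $F$ and $c$, and let $E$ be the set of sequences on which $F$ is $c$-tight. In the case of $K$, fix also a rational $\alpha>0$ and require that $\limsup K(x^n)/n>\alpha$. Countably many such Borel sets $E$ cover the classes in question. By the Poincaré recurrence theorem, it suffices to show that for $x\in E$ only finitely many shifts of $x$ lie in $E$.

The sequence $x$ is not recursive. For $K$ this is clear, and for $C$ and $H$ it follows from Berry's argument. So its shifts are pairwise distinct. Suppose that $r$ of them, $x_1,\ldots,x_r$, lie in $E$.

We have $K(x_i^n)\ge K(x^n)-O(1)$. Hence, for infinitely many $n$, every $x_i^n$ has at least $\beta n$ non-empty checkpoints, where $\beta>0$ depends only on $E$. Again this uses Lemma 2.1(b) for $K$ and is trivial otherwise. There are also $m$ and $t$, independent of $n$, such that the strings $x_i^m$ are distinct and $d(x_i^n,x^n)\le t$.

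Apply Theorem 2.1 to the edit model, with $v=1^t0x^n$ and $J=\lceil\beta n/2\rceil$. Here $\log\#S(v)=O(\log n)$. For a large $n$ as above we obtain $r\le3B/\beta$. □

By Theorem 1.1, the number $1$ in (a) cannot be lowered.

## 3. The order of experimentation

For a permutation $\rho$ of the positive integers, let $x\rho$ be the sequence $n\mapsto x(\rho(n))$. Let $\pi$ be the permutation which reverses each dyadic block. That is, $\pi(1)=1$ and

$$\pi(N+i)=2N+1-i\qquad(N\text{ a power of two},\ 1\le i\le N).$$

We also write $w\pi$ when $w$ is a string whose length is a power of two. From now on $N$ always denotes a power of two.

The start of a block in one order is its end in the other. If error correction protects the start of a block of $x\pi$, then the end of that block of $x$ can hold almost no new information. The following lemma makes this precise.

**Lemma 3.1.** *Let $F$ be an estimator for $\Gamma\in\{K,C,H\}$. There is an integer $b\ge1$ such that the following holds with $B=b(c+1)^22^c$. Let $|w|=2N$, $0\le t<N$ and $J\ge B(t+1)$. Suppose that $F$ is $c$-tight on $w\pi$, and that $w\pi$ has at least $J$ checkpoints longer than $N+t$. Then $w$ belongs to a list of at most $3BN/J$ strings which can be enumerated from $w^{2N-t}$, $c$ and $J$.*

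**Proof.** For $N<|v|\le2N$ let $S(v)=\{u\pi\mid v\sqsubseteq u,\ |u|=2N\}$. Take $v=w^{2N-t}$. Its length determines $N$ and $t$, and $\#S(v)=2^t$. By Theorem 2.1, the string $(w\pi)^{N+t}$ belongs to $L_c(v,N+t,J)$, which has at most $B(2N+1)/J$ members. The last $t$ digits of $(w\pi)^{N+t}$, reversed, are the digits of $w$ missing from $v$. □

**Theorem 3.1.** (a) *If $K(x^n)/n$ converges to a positive limit, then $x\pi\notin\mathcal O^*$.*

(b) *For every function $f$ with $f(n)=o(n)$ there is a sequence $x$ of rate $0$ such that $K(x^n)\ge f(n)$ for all large $n$, and $x\rho\in\mathcal O^*$ for every recursive permutation $\rho$.*

**Proof.** (a) Let $\alpha$ be the limit, let $y=x\pi$, and suppose that $F$ is $c$-tight on $y$. Since $\pi$ permutes $\{1,\ldots,N\}$, we have $K(y^N)=K(x^N)+O(1)$. Hence

$$F(y^{2N})-F(y^N)=\alpha N+o(N).$$

By Lemma 2.1(b) there is a $\beta\in(0,1]$ such that, for large $N$, the string $y^{2N}$ has at least $\beta N$ checkpoints longer than $N$.

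For large $N$, Lemma 3.1 applies with $t=\lfloor\beta N/(4B)\rfloor$ and $J=\lceil\beta N/2\rceil$, and its list has bounded size. Using (1.1) we get

$$K(x^{2N})\le K(x^{2N-t})+O(\log N).$$

Dividing by $N$ and passing to the limit gives $2\alpha\le(2-\beta/(4B))\alpha$, which is false.

(b) The idea is to make every order reveal the same source sequence $z$, one digit at a time.

Let $q_1,q_2,\ldots$ be positive integers which are indices of recursive permutations $\rho_1,\rho_2,\ldots$. We choose them so that every recursive permutation occurs and the identity occurs infinitely often. The list need not be effective. Let $\rho_0$ be the identity. Put

$$u=0^{s_1}1^{q_1}0^{s_2}1^{q_2}\cdots\qquad(s_k\ge1),$$

and let $z$ be given by Theorem 1.1 for this $u$ and $\alpha=\frac12$.

The number $0$ is *active* at every step. A number $k\ge1$ is active at step $i$ if the $k$th run of ones of $u$, and the zero following it, can be read from $z^{i-1}$. Let $g(i)$ be the number of active $k$ at step $i$. By taking the $s_k$ large enough we ensure that

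$$g(n)\le\frac{n}{4\max(f(n),\sqrt n)}\qquad\text{for all large }n. \tag{3.1}$$

This is possible because the right side tends to infinity. We now fill in the digits of $x$.

*Step $i$.* For each active $k$ in increasing order, find the first of the positions $\rho_k(1),\rho_k(2),\ldots$ which is still empty, and write $z(i)$ there.

Every position is eventually filled, since $0$ is always active. One partial algorithm computes from $z^{i-1}$ which positions are filled at each of the steps $1,\ldots,i$.

Fix $k$, active from step $i_0$ on, and let $y=x\rho_k$. For $i\ge i_0$ let $n_i$ be the least $n$ such that $\rho_k(n)$ is empty before step $i$. This position is filled at step $i$. Therefore $n_i<n_{i+1}$ and $y(n_i)=z(i)$.

Let $n_i\le n<n_{i+1}$. All of $y^n$ has been written by the end of step $i$, so $K(y^n)\le C(z^i)+O(1)$. Conversely, starting from the fixed string $z^{i_0-1}$, we can find in turn

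$$n_{i_0},\ z(i_0),\ n_{i_0+1},\ z(i_0+1),\ \ldots$$

by consulting $y$. This converts any program for $y^n$ into a program for $z^i$, so $K(z^i)\le K(y^n)+O(1)$. It also computes $i$ from $y^n$. Thus

$$K(y^n)=i/2+O(1), \tag{3.2}$$

with $i$ a partial recursive function of $y^n$. Hence $y\in\mathcal O^*$.

Finally take $k=0$, so that $y=x$. We have $i\le n$ and $n\le i\,g(n)$. By (3.1) and (3.2), $K(x^n)\ge f(n)$ for large $n$. Also $n_{i+1}-n_i$ is at least the number of active copies of the identity, which tends to infinity. So $i/n\to0$, and $x$ has rate $0$. □

The existence of the limit in (a) cannot be dropped. If we run the last construction with only the identity and $\pi$ active, we obtain $x,x\pi\in\mathcal O^*$ with $K(x^n)\ge n/4-O(1)$.

Theorems 1.1 and 3.1(a) show that $\mathcal O^*$ is not closed under recursive permutations. Daley put his question for the smaller class $\mathcal O$, and there a direct construction answers it.

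**Theorem 3.2.** *There is an $x\in\mathcal O$ such that $x\pi\notin\mathcal O^*$.*

**Proof.** Let $\langle w,s\rangle$ be a recursive bijection from pairs of a string and a number to numbers. List all pairs $(F_i,c_i)$, $i\ge0$, of an estimator for $K$ and a constant. We define $x$ as the limit of strings $w_i$ whose lengths are powers of two, starting with $w_0=0$.

Given $w_i$, consider the numbers $k=\langle w_i,s\rangle$ with $2^k>|w_i|$. Let $u_k$ be $w_i$ padded with zeros to length $2^k$, and let $v_k=(u_k\pi)1$. The strings $v_k$ form an infinite recursively enumerable set. They are pairwise incomparable, so no program serves two of them, and $K$ is unbounded on this set. By Berry's argument we can fix $k$ so that $F_i(v_k)$ is undefined or exceeds $K(v_k)+c_i$.

Put $N=2^k$. The $N-1$ strings $u_k0^{q-1}1$, $1\le q<N$, are also pairwise incomparable. So we can fix $q$ with $K(u_k0^{q-1}1)\ge k-1$. Set

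$$w_{i+1}=u_k\,0^{q-1}1\,0^{N-q-1}1,\qquad p_i=N+q .$$

Since $x(2N)=1$, the string $v_k$ is a prefix of $x\pi$. Hence $F_i$ is not $c_i$-tight on $x\pi$. As this holds for every $i$, we have $x\pi\notin\mathcal O^*$.

The number $p_i$ determines $k$, then $w_i$, and then $w_{i+1}$. So there is a total recursive $P$ with $|P(p)|\le\log p+O(1)$, such that each $P(p)$ computes a total function and $P(p_i)$ computes $w_{i+1}000\cdots$.

Define $\psi(w)$ as follows. Let $p$ be the last position with $w(p)=1$ which is not a power of two. If $p$ exists and $P(p)$ is a program for $w$, output $P(p)$. Otherwise output a table for $w$. Then $\psi$ is total recursive and always returns a program for its input. For $p_i\le n<p_{i+1}$ we have $\psi(x^n)=P(p_i)$, of length at most $k+O(1)$, while $K(x^n)\ge k-1$. So $x\in\mathcal O$. □

## 4. Alternative definitions

The sequences of Theorem 3.1(b) exist because a program need not say where the data end. We now show that once descriptions must carry this information, two orders defeat every sequence. No assumption about the rate is needed, and the statement holds for finite strings.

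**Theorem 4.1.** *Let $\Gamma$ be $C$ or $H$, and let $F$ and $G$ be estimators for $\Gamma$. Let $N\ge4$ be a power of two and let $|w|=2N$. If $G$ is $c$-tight on $w$ and $F$ is $c$-tight on $w\pi$, then*

$$c\ge\tfrac13\log N-O(\log\log N),$$

*where the implied constant depends only on $F$ and $G$. In particular, there is no sequence $x$ such that both $x$ and $x\pi$ belong to $\mathcal O^*_\Gamma$.*

**Proof.** We may assume that $c\le\log N$. Take $B$ from Lemma 3.1, so that $\log B=c+O(\log\log N)$. If $N<2B$ there is nothing more to prove. Otherwise let $M$ be the largest power of two not exceeding $N/(2B)$.

Every prefix of $w\pi$ is a checkpoint. So Lemma 3.1 applies with $J=N/2$ and any $t<M$. This value of $J$ is determined by the length of the record. Cutting off each enumeration after $6B$ strings, we obtain sets $R_c(v)$, enumerable uniformly in $c$ and $v$, such that

$$\#R_c(v)\le6B\ \text{ for all }v,\qquad w\in R_c(w^{2N-t})\ \text{ for }0\le t<M. \tag{4.1}$$

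Let $k=\Gamma(w)$. We first show that no prefix of $w$ is much more complex than $w$. Suppose that $s\ge1$ and that some prefix $u$ has $G(u)>k+s$. The shortest such $u$ can be computed from $s$ and a shortest description of $w$. Therefore

$$k+s<G(u)\le\Gamma(u)+c\le k+2\log s+c+O(1).$$

This is impossible for a suitable $s=c+O(\log(c+2))$. Fix such an $s$. Then $\Gamma(u)\le G(u)\le k+s$ for every $u\sqsubseteq w$.

By (4.1), $w$ lies in $R_c(v)$ for at least $M$ distinct strings $v$ with $\Gamma(v)\le k+s$. We claim that this gives

$$\Gamma(w)\le k+s+\log B-\log M+O(\log\log N). \tag{4.2}$$

*Case 1: $\Gamma=C$.* At most $6B\cdot2^{k+s+1}/M$ strings have the property just stated. They can be enumerated from $c$, $\log M$ and $k+s$. Describe $w$ by self-delimiting codes for $c$ and $\log M$, followed by its index written with exactly $k+s+1+\lceil\log6B\rceil-\log M$ digits. The length of the index determines $k+s$, and (4.2) follows.

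*Case 2: $\Gamma=H$.* Write $B_e=b(e+1)^22^e$ and define

$$\nu(u)=\sum_{e\ge0}\frac1{6B_e(e+1)^2}\sum_{v\,:\,u\in R_e(v)}2^{-H(v)} .$$

This function is lower semicomputable and has finite sum. We have $\nu(w)\ge M2^{-k-s}/(6B(c+1)^2)$. The coding theorem gives (4.2).

Since $\Gamma(w)=k$ and $\log M\ge\log N-\log B-2$, inequality (4.2) yields

$$\log N\le s+2\log B+O(\log\log N)=3c+O(\log\log N).\qquad\square$$

The logarithmic order cannot be improved. The string $0^{2N}$ is unchanged by $\pi$, and the obvious estimator is $c$-tight on it with $c=\log N+O(\log\log N)$.

Daley [5] also considered monotonic descriptions, and there the situation is different. He observed that every Martin-Löf random sequence is inferrable in that sense. These sequences have rate $1$, have full measure, and are closed under recursive permutations. So Theorems 2.3, 3.1(a) and 4.1 all fail for monotonic descriptions.

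Three questions remain open.

1. Theorem 3.1 settles how fast the complexity can grow for a sequence which has a rate and is inferrable in every recursive order. We have not settled the case in which $K(x^n)/n$ fails to converge. Can a sequence with $\limsup K(x^n)/n>0$ have all its recursive permutations in $\mathcal O^*$?
2. Error correction is proved here only as a necessary condition. Can it be strengthened to a characterization of the members of $\mathcal O^*$ of positive rate?
3. What is the best coefficient of $\log N$ in Theorem 4.1? It lies between $\frac13$ and $1$.
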